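\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Loss of invertibility in the vertical gradient flow]{Loss of invertibility in the vertical gradient flow for the Gaussian Monge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A23, 34G20, 49Q22, 60G15}
\keywords{Gradient flows, Polar decomposition, Optimal transport, Gaussian measures, Blow-up.}

\begin{document}

\begin{abstract}
We ask how close to singular a linear transport map can become along the vertical gradient flow between two Gaussian measures.
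In dimension $n$, the best bound on the inverse that does not involve the covariances is a tower of exponentials of height exactly $n-1$.
On a Hilbert space, the flow can carry a rank-one perturbation of the identity to a non-injective transport map in finite time.
This is impossible for perturbations with values in the Cameron--Martin space of the target, but for Wiener measure, and many other targets, it occurs at every lower order of regularity.
\end{abstract}

\maketitle

\section{Introduction}
One way to look for an optimal transport map is to take any transport map and lower its cost continuously, keeping the source and the target fixed.
For linear maps between Gaussian measures, steepest descent of this kind is the \emph{vertical gradient flow} of Modin \cite{Mo17}.
Its minimizing equilibrium is the positive factor in the polar factorization of Brenier \cite{Br91}.
Jansson and Modin \cite{JM23} proved that the flow exists for all time, studied its limit, and proposed it as a first step towards an infinite-dimensional theory.
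Their estimates depend on the smallest eigenvalue of the target covariance, so they give no information in infinite dimension.

In this paper, we determine what is left of global existence when that eigenvalue is not available.
In dimension $n$ there is still a bound on the inverse of the solution.
It is an $(n-1)$-fold exponential of time, and no exponential can be removed.
In infinite dimension, global existence is false.
Our main result is a solution, starting from a rank-one perturbation of the identity, which in finite time forgets one linear coordinate of its argument altogether.
The limit still pushes the source to the target, but it is not injective on any set of full measure.
We also find the exact order of regularity of the initial data that rules this out.

The closest earlier work is \cite{Mo17,JM23}.
Alimisis and Vandereycken \cite{AV24} obtain convergence rates for gradient descent to the polar factor on the orthogonal group with its standard metric.
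The nonlinear version of the flow is due to Angenent, Haker and Tannenbaum \cite{AHT03}, and Nguyen and Nguyen \cite{NN20} prove its stability near gradients of strictly convex functions.
It contains the incompressible porous media equation, for which singularities have been constructed with an external force; see Alp\"oge, Buckmaster and Coiculescu \cite{ABC26}, who extend work of C\'ordoba and Mart\'inez-Zoroa.
The static Gaussian problem on a Hilbert space is treated by Masarotto, Panaretos and Zemel \cite{MPZ18} and by Yun and Zemel \cite{YZ25}, and polar factorization for the Cameron--Martin cost by Feyel and \"Ust\"unel \cite{FU04}.
We know of no earlier study of the flow on a Hilbert space.

Two ideas that we use have precedents.
Widely separated weights lead to a triangular problem, as in the work of Carlier, Galichon and Santambrogio \cite{CGS10} on Knothe's map.
Further, our singularity is a cascade resembling the Obukhov shell model, studied by Kiselev and Zlato\v{s} \cite{KZ05} and by Palasek \cite{Pa26}.
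We construct it backward in time, and time reversal is also how Cheskidov, Dai and Palasek \cite{CDP26} obtain blow-up in that model.
In our case all scales interact, and the cascade is coupled to an infinite matrix prescribed at the opposite end of the time interval.
No result on shell models is used.

\section{The Gaussian Monge problem on a Hilbert space}
Let $H$ be a real separable Hilbert space, of finite or infinite dimension, with norm $|\cdot|$.
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, and $vw^\top$ for the operator $x\mapsto\langle w,x\rangle v$.
Let $\GL_2(H)$ be the group of bounded invertible operators $A$ with $\|A-I\|_F<\infty$.
For $H=\R^n$ this is $\GL(n)$.

The target $\mu_1$ is a centered Gaussian measure on $H$ whose covariance $\Sigma_1$ is injective and of trace class.
Matrix entries always refer to an orthonormal eigenbasis,
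\[
\Sigma_1e_j=\lambda_je_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0 .
\]
The \emph{Cameron--Martin space} of $\mu_1$ is $\mathcal H=\Ran\Sigma_1^{1/2}$.
Given $A\in\GL_2(H)$, the source $\mu_0$ is the Gaussian measure that $A$ pushes to $\mu_1$.
Its covariance is $\Sigma_0=A^{-1}\Sigma_1A^{-\top}$.
The Gaussian Monge problem asks for the minimum of
\[
J(B)=\int_H|x-Bx|^2\,d\mu_0(x)
\]
over the \emph{fiber} $\{B: B\Sigma_0B^\top=\Sigma_1\}$.

\subsection{The geometric structure}
As in \cite{Mo17,JM23}, we use the metric $\mathcal G(X,Z)=\Tr(X\Sigma_0Z^\top)$, which is the inner product of $L^2(\mu_0;H)$.
At a point $B$ of the fiber, a vector $\Omega B$ is \emph{vertical} if $\Omega\Sigma_1$ is skew-symmetric, and a vector $SB$ is \emph{horizontal} if $S$ is symmetric.
Such vectors are orthogonal, because $\mathcal G(\Omega B,SB)=\Tr(\Omega\Sigma_1S)=0$.

Put $Y=B^{-1}$ and define
\begin{equation}\label{eq:omega}
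\Omega_{ij}=\theta_{ij}(Y_{ij}-Y_{ji}),\qquad
\theta_{ij}=\frac{\lambda_i}{\lambda_i+\lambda_j},\qquad S=Y-\Omega .
\end{equation}
Then $\lambda_j\Omega_{ij}$ is skew-symmetric in $(i,j)$, the operator $S$ is symmetric, and $\|\Omega\|_F\le2\|Y-I\|_F$.
In particular,
\begin{equation}\label{eq:split}
I=\Omega B+SB
\end{equation}
is an orthogonal decomposition.
Since $B$ itself is horizontal, the vertical part of $-\frac12\nabla_{\mathcal G}J=I-B$ is $\Omega B$.

\section{Vertical gradient flow}
The vertical gradient flow of $J/2$ is thus
\begin{equation}\label{eq:flow}
\dot B=\Omega B=I-SB,\qquad B(0)=A .
\end{equation}
For $H=\R^n$ this is the flow of \cite{JM23}, run at half speed.
The inverse satisfies
\begin{equation}\label{eq:Y}
\dot Y=-Y\Omega,\qquad Y(0)=A^{-1}.
\end{equation}
This is a quadratic differential equation for $Y-I$ in the space of Hilbert--Schmidt operators.
It has a unique maximal solution on an interval $[0,T_{\max})$, and $\|Y-I\|_F$ is unbounded if $T_{\max}<\infty$.
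On that interval the linear equation $\dot B=\Omega B$ produces the inverse of $Y$.
Moreover $Y\Sigma_1Y^\top$ is constant, so $B$ remains in the fiber.

By \eqref{eq:split}, the speed is bounded: $\mathcal G(\dot B,\dot B)\le\Tr\Sigma_0$.
Hence, if $T_{\max}<\infty$, the limit
\[
B_*=\lim_{t\uparrow T_{\max}}B(t)\qquad\text{in }L^2(\mu_0;H)
\]
exists, and it pushes $\mu_0$ to $\mu_1$.

\begin{problem}
Can $B(t)^{-1}$ be bounded in terms of $A$ and $t$ alone?
If $\dim H=\infty$, can the flow arrive at a transport map that has no inverse?
\end{problem}

The next three theorems give the answer.
We denote by $\exp_k$ the $k$-fold iterate of the exponential function.

\begin{theorem}\label{th:tower}
Let $H=\R^n$ with $n\ge2$.
\begin{enumerate}
\item For all $A\in\GL(n)$, all $\Sigma_1$ and all $t\ge0$,
\[
\|B(t)^{-1}\|_F\le a\exp_{n-1}(3+3at),\qquad a=\|A^{-1}\|_F .
\]
\item There is a matrix $A$ with $\det A>0$ such that, for all $t\ge n$,
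\[
\sup_{\Sigma_1}\|B(t)^{-1}\|_F\ge\exp_{n-1}(t-n).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:global}
Let $A\in\GL_2(H)$ satisfy $A^{-1}\mathcal H\subset\mathcal H$.
Then $T_{\max}=\infty$.
This applies if $\Ran(A-I)\subset\Ran\Sigma_1^{1/2}$, and also if $\mu_0$ and $\mu_1$ are equivalent.
\end{theorem}

The main result shows that the exponent $1/2$ cannot be lowered.

\begin{theorem}\label{th:main}
Let $\dim H=\infty$ and $\inf_j\lambda_{j+1}/\lambda_j>0$.
For every $\alpha\in(0,1/2)$ there are $v,w\in\Ran\Sigma_1^\alpha$ with $\langle v,w\rangle>1$ such that the flow starting at $A=(I-vw^\top)^{-1}$ has the following properties.
\begin{enumerate}
\item $T_{\max}<\infty$, and $B(t)z\to0$ as $t\uparrow T_{\max}$ for some nonzero $z\in H$.
\item Under $\mu_0$, the random vector $B_*x$ is independent of $\langle w,x\rangle$.
In particular, $B_*$ is not injective on any set of full measure.
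\end{enumerate}
Both properties also hold for some $A$ in the identity component of $\GL_2(H)$ such that $A-I$ has rank two and range in $\Ran\Sigma_1^\alpha$.
\end{theorem}

The spectral condition covers all eigenvalue sequences comparable to a power law or to a geometric sequence.
It cannot simply be dropped; see Remark~\ref{rem:gaps}.
Part (2) of Theorem~\ref{th:tower} is an explicit example, which we give in Section~\ref{sec:examples}.
Everything else is proved in the present section.

\subsection{A priori estimates}
Let $Y_j=Ye_j$ denote the columns of $Y$, and put
\[
a_k^2=\sum_{i\le k}|Y_i|^2,\qquad
b_k^2=\frac1{\lambda_{k+1}}\sum_{j>k}\lambda_j|Y_j|^2 .
\]
The growth rate of the later columns is controlled by the earlier ones.

\begin{lemma}\label{lem:flux}
For $0\le k<\dim H$ we have $\dot b_k\le a_k(a_k+b_k)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:Y} gives
$\lambda_{k+1}b_k\dot b_k=-\sum_{j>k}\sum_i\lambda_j\Omega_{ij}\langle Y_i,Y_j\rangle$.
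The sum converges absolutely, and the terms with $i>k$ cancel by skew-symmetry.
Thus
\[
\lambda_{k+1}b_k\dot b_k\le\sum_{i\le k<j}\lambda_j\big(|Y_{ij}|+|Y_{ji}|\big)|Y_i||Y_j| .
\]
By Cauchy--Schwarz,
\[
\sum_{i\le k}|Y_{ij}||Y_i|\le a_k|Y_j|,\qquad
\sum_{j>k}\lambda_j|Y_{ji}||Y_j|\le\lambda_{k+1}b_k|Y_i| .
\]
Therefore $b_k\dot b_k\le a_kb_k^2+a_k^2b_k$.
Finally, $b_k>0$ since $Y$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tower}(1)]
Fix $t$ and let $\bar a_k=\max(a,\sup_{[0,t]}a_k)$.
We have $b_k(0)\le a$ and $a_{k+1}\le a_k+b_k$.
Lemma~\ref{lem:flux} with $k=0$ gives $\bar a_1=a$.
For $k\ge1$ it gives $b_k+\bar a_k\le(a+\bar a_k)e^{t\bar a_k}$ on $[0,t]$, so that
\[
\bar a_{k+1}\le2\bar a_ke^{t\bar a_k}.
\]
The numbers $x_k=3(t+1/a)\bar a_k$ are at least $3$, and hence $x_{k+1}\le2x_ke^{x_k/3}\le e^{x_k}$.
The claim follows from $x_1=3+3at$ and $\|Y(t)\|_F\le\bar a_n\le ax_n$.
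\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
By the closed graph theorem, $A^{-1}\Sigma_1^{1/2}=\Sigma_1^{1/2}L$ with $L$ bounded.
With $c=\|L\|$ we get $Y\Sigma_1Y^\top=\Sigma_0\le c^2\Sigma_1$.
As $\Omega\Sigma_1$ is skew-symmetric, every $x\in H$ satisfies
\[
|\langle x,S\Sigma_1x\rangle|=|\langle x,Y\Sigma_1x\rangle|
\le|\Sigma_1^{1/2}Y^\top x|\,|\Sigma_1^{1/2}x|\le c\langle x,\Sigma_1x\rangle .
\]
Let $x$ be an eigenvector, with eigenvalue $\nu$, of the compression of $S$ to the span of $e_1,\dots,e_k$.
Since $\Sigma_1x$ lies in the same span, the left side equals $|\nu|\langle x,\Sigma_1x\rangle$.
Hence $|\nu|\le c$, and letting $k$ increase we find $\|S(t)\|\le c$.

Suppose that $T_{\max}<\infty$.
By \eqref{eq:flow}, $B(t)$ converges in operator norm to an operator $B_*$, with $B_*-I$ compact and $B_*\Sigma_0B_*^\top=\Sigma_1$.
Then $B_*^\top$ is injective, so $B_*$ is invertible by the Fredholm alternative.
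Thus $\|Y\|$ stays bounded.
Now $\|\dot Y\|_F\le2\|Y\|\,\|Y-I\|_F$, and Gr\"onwall's inequality bounds $\|Y-I\|_F$.
This is a contradiction.

The first special case follows from $A^{-1}=I-(A-I)A^{-1}$.
For the second, the Cameron--Martin space of $\mu_0$ is $A^{-1}\mathcal H$, and equivalent Gaussian measures have the same Cameron--Martin space \cite[Section~2.7]{Bo98}.
\end{proof}

\subsection{Construction of a singular solution}
We turn to Theorem~\ref{th:main}, and begin with the constants.
Fix $\gamma\ge2$ such that $\gamma-1>2\alpha(\gamma+1)$, and let
$\beta=\sup_j(\lambda_j/\lambda_{j+1})^{1/(\gamma+1)}<\infty$.
Choose $q>20$ so large that
\begin{equation}\label{eq:q}
\exp\Big(\frac{q-20}{6400\gamma}\Big)>2r,\qquad\text{where } r=\beta q,
\end{equation}
and put
\[
M=(8r^2)^\gamma,\qquad
\delta=\frac1{5120\gamma r^2},\qquad
\eps=\frac{\delta}{2+24\cdot20^{\gamma+1}} .
\]

Set the first eigenvector aside and call it $e_0$.
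From the remaining numbers $\lambda_j^{1/(\gamma+1)}$, pick one, $\tau_1$, which is at most $\eps/(196M^2)$.
Then let $\tau_{j+1}$ be the first of them that is at most $\tau_j/q$.
By the definition of $\beta$,
\[
q\le\tau_j/\tau_{j+1}\le r .
\]
Our solution will act on the closed span of the selected eigenvectors, and will be the identity on the orthogonal complement.
We may therefore relabel the selected eigenpairs as $(e_j,\lambda_j)_{j\ge1}$, and write
\[
T=\tau_1,\qquad\lambda_j=\tau_j^{\gamma+1},\qquad m_j=\tau_j^{\gamma-1},\qquad v_j=\sqrt{m_j}.
\]
We shall often use that, for $p\ge1$ and $\rho>0$,
\begin{equation}\label{eq:geom}
\sum_{\tau_i\le\rho}\tau_i^p\le2\rho^p,\qquad\sum_{\tau_i\ge\rho}\tau_i^{-p}\le2\rho^{-p}.
\end{equation}

The singularity will occur at time $T$.
Let $s=T-t$, and let a prime denote $d/ds$.
We seek a solution of the form
\begin{equation}\label{eq:ansatz}
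Y_{ij}=\delta_{ij}+v_iv_j(\psi_{ij}-u_j).
\end{equation}
Then $\Omega_{ij}=v_iv_j\omega_{ij}$, where
\begin{equation}\label{eq:smallomega}
\omega_{ij}=\theta_{ij}(u_i-u_j+\psi_{ij}-\psi_{ji}).
\end{equation}
Equation \eqref{eq:Y} reads $Y'=Y\Omega$, and it holds provided that
\begin{align}
u_j'&=\sum_im_iu_i\omega_{ij},\label{eq:u}\\
\psi_{kj}'&=\omega_{kj}+\sum_im_i\psi_{ki}\omega_{ij}.\label{eq:psi}
\end{align}
We first restrict all indices to $\{1,\dots,N\}$, where $N\ge3$, and impose
\begin{equation}\label{eq:bc}
u_j(0)=\tau_N^{-\gamma}\delta_{jN},\qquad\psi(T)=0 .
\end{equation}
The second condition makes $Y-I$ of rank one at $t=0$.

Each of \eqref{eq:u} and \eqref{eq:psi} has a conservation law, valid for any continuous choice of the other unknown.
Indeed, $\lambda_j\Omega_{ij}$ is skew-symmetric, so a row vector with $y'=y\Omega$ has constant $\sum_j\lambda_jy_j^2$.
Take $y_j=v_ju_j$ in the case of \eqref{eq:u}, and $y_j=\delta_{kj}+v_kv_j\psi_{kj}$ in the case of \eqref{eq:psi}.
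With the notation $\xi_j=\tau_j^\gamma u_j$, and the triangle inequality in the second case, we obtain
\begin{equation}\label{eq:cons}
\sum_j\xi_j^2=1,\qquad
\sum_j\tau_j^{2\gamma}\psi_{kj}^2\le\frac{4\lambda_k}{m_k}\le4T^2 .
\end{equation}
Hence each equation, with its condition from \eqref{eq:bc}, is solvable on all of $[0,T]$.

The unit vector $\xi$ describes the cascade.
It starts at the mode $N$, and we shall see that at time $s$ it is concentrated on the modes with $\tau_j$ comparable to $s$, uniformly in $N$.
The next two lemmas estimate $\psi$ given $u$, and $u$ given $\psi$.

\begin{lemma}\label{lem:psi}
Let $u$ be continuous on $[0,T]$ with $|u_j(s)|\le Ms^{-\gamma}$ for all $j$.
Then the solution of \eqref{eq:psi} with $\psi(T)=0$ satisfies, for all $k$ and $j$,
\begin{equation}\label{eq:small}
\sum_i\tau_i^{2\gamma}\psi_{ki}^2\le\eps^2,\qquad|\psi_{kj}(s)|\le\eps s^{-\gamma}.
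\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:cons} and $2T\le\eps$.
For the second, define a Lipschitz function $\ell$ by
\[
T\ell^{-\gamma}=T^{1-\gamma}+\max_{k,j}|\psi_{kj}| .
\]
Then $0<\ell\le T$ and $\ell(T)=T$.
We use $|\psi_{ki}|\le T\ell^{-\gamma}$ when $\tau_i\le\ell$, and $|\psi_{ki}|\le2T\tau_i^{-\gamma}$ otherwise.
By \eqref{eq:geom},
\[
1+\sum_im_i|\psi_{ki}|\le1+\frac{2T}\ell+\frac{4T}\ell\le\frac{7T}\ell .
\]
Consider an interval $[s_0,T]$, with $s_0>0$, on which all $|\psi_{kj}|\le s^{-\gamma}$.
There $|\omega_{ij}|\le4Ms^{-\gamma}$, so \eqref{eq:psi} gives
$\gamma T\ell^{-\gamma-1}|\ell'|\le28MTs^{-\gamma}/\ell$ almost everywhere.
Thus $\ell^{-\gamma}|\ell'|\le14Ms^{-\gamma}$, and integration from $s$ to $T$ yields $\ell^{1-\gamma}\le14Ms^{1-\gamma}$.
Since $\gamma/(\gamma-1)\le2$, we conclude that on this interval
\[
|\psi_{kj}|\le T\ell^{-\gamma}\le196M^2Ts^{-\gamma}\le\eps s^{-\gamma}.
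\]
As $\eps<1$, continuity extends the estimate to $(0,T]$.
\end{proof}

\begin{lemma}\label{lem:u}
Let $\psi$ be continuous on $[0,T]$ and satisfy \eqref{eq:small}.
Then the solution of \eqref{eq:u} with $u_j(0)=\tau_N^{-\gamma}\delta_{jN}$ satisfies, for all $j$,
\[
0\le u_j(s)\le Ms^{-\gamma},\qquad|\xi_j'(s)|\le10/\tau_j .
\]
\end{lemma}

\begin{proof}
Write \eqref{eq:u} as $u_j'=F_j-D_ju_j+f_j$, where
\[
F_j=\sum_i\frac{\xi_i^2}{\lambda_i+\lambda_j},\qquad
D_j=\sum_i\frac{\tau_i^\gamma\xi_i}{\lambda_i+\lambda_j},\qquad
f_j=\sum_i\frac{\tau_i^\gamma\xi_i(\psi_{ij}-\psi_{ji})}{\lambda_i+\lambda_j}.
\]
Let $\bar D_j$ be defined as $D_j$, with $|\xi_i|$ in place of $\xi_i$.

\smallskip\noindent\emph{Step 1: the low modes fill slowly.}
By \eqref{eq:cons} and \eqref{eq:geom},
\[
F_j\le\frac1{\lambda_j},\qquad
\bar D_j\le\sum_{i\le j}\frac1{\tau_i}+\frac1{\lambda_j}\sum_{i>j}\tau_i^\gamma\le\frac4{\tau_j}.
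\]
The first bound in \eqref{eq:small} gives $|\psi_{ij}|\le\eps\tau_j^{-\gamma}$ and $\sum_i\tau_i^\gamma|\xi_i\psi_{ji}|\le\eps$.
Hence
\begin{equation}\label{eq:f1}
|f_j|\le5\eps\tau_j^{-\gamma-1}.
\end{equation}
Together these estimates give $|\xi_j'|\le10/\tau_j$.
So $|\xi_j(s)|\le10s/\tau_j$ for $j<N$, and by \eqref{eq:geom},
\begin{equation}\label{eq:half}
\sum_{i<N,\ \tau_i\ge20s}\xi_i(s)^2\le\frac12 .
\end{equation}

\smallskip\noindent\emph{Step 2: the term $f_j$ is negligible.}
Let $\rho_j=\max(s,\tau_j)$.
Every index $i$ absent from the sum \eqref{eq:half} has $\tau_i\le20\rho_j$, and these indices carry at least half of $\sum_i\xi_i^2$.
Therefore
\begin{equation}\label{eq:Flower}
F_j\ge\tfrac14(20\rho_j)^{-\gamma-1}.
\end{equation}
Next, split $\bar D_j$ at $\tau_i=s$, and apply Cauchy--Schwarz to the part where $\tau_i\le s$:
\[
\bar D_j\le\frac2s+\Big(F_j\sum_{\tau_i\le s}m_i\Big)^{1/2}
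\le\frac2s+(2s^{\gamma-1}F_j)^{1/2}\le\frac3s+s^\gamma F_j .
\]
The second bound in \eqref{eq:small} now gives $|f_j|\le6\eps s^{-\gamma-1}+2\eps F_j$.
Combining this with \eqref{eq:f1} and \eqref{eq:Flower}, we get
\begin{equation}\label{eq:f2}
|f_j|\le6\eps\rho_j^{-\gamma-1}+2\eps F_j\le\delta F_j .
\end{equation}
In particular $u_j'\ge F_j/2-D_ju_j$, and so $u_j\ge0$.

\smallskip\noindent\emph{Step 3: each mode is occupied for a long time.}
Let $2\le k\le N$ and $s\le\tau_{k-1}/20$.
By \eqref{eq:half} we have $\sum_{i\ge k}\xi_i^2\ge1/2$, so $F_k\ge1/(4\lambda_k)$.
It follows that $\tau_k\xi_k'\ge\frac18-4\xi_k$, and thus $\xi_k(s)\ge(1-e^{-4s/\tau_k})/32$.
Consequently,
\begin{equation}\label{eq:occupied}
\xi_k\ge\frac1{40}\qquad\text{on }I_k=[\tau_k,\tau_{k-1}/20].
\end{equation}

\smallskip\noindent\emph{Step 4: an occupied mode damps all higher modes.}
Let $U=\max_ju_j>0$ and $h=U^{-1/\gamma}$.
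Both functions are Lipschitz.
For almost every $s$, with $j$ a maximizing index,
\begin{equation}\label{eq:max}
U'=-\sum_i\theta_{ij}m_iu_i(U-u_i)+f_j ,
\end{equation}
and each term of the sum is nonnegative.
Since $u_i\le\min(h^{-\gamma},\tau_i^{-\gamma})$, we obtain from \eqref{eq:geom} that
$F_j\le\sum_im_iu_i^2\le4h^{-\gamma-1}$.
Now $h'=-h^{\gamma+1}U'/\gamma$, so \eqref{eq:f2} and \eqref{eq:max} give
\begin{equation}\label{eq:h1}
h'\ge-2\delta .
\end{equation}
Suppose in addition that $s\in I_k$ and $h(s)\le\tau_k/2$.
Then $u_k\le\tau_k^{-\gamma}\le U/2$.
Also $\tau_j\le h$, so $j>k$ and $\theta_{kj}\ge1/2$.
By \eqref{eq:occupied} we have $m_ku_k=\xi_k/\tau_k\ge1/(40\tau_k)$.
The term $i=k$ in \eqref{eq:max} is therefore at least $U/(160\tau_k)$, and
\begin{equation}\label{eq:h2}
h'\ge\frac{h}{160\gamma\tau_k}-2\delta .
\end{equation}

\smallskip\noindent\emph{Step 5: induction over the modes.}
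We claim that $h(\tau_k)\ge\tau_{k+1}/4$ for $k=N-1,\dots,1$.
Since $h(0)=\tau_N$, inequality \eqref{eq:h1} gives $h\ge\tau_N/4$ on $[0,\tau_{N-1}]$.
This settles the case $k=N-1$.

Assume the claim for some $k\ge2$.
On $[\tau_k,\tau_{k-1}]$, by \eqref{eq:h1},
\begin{equation}\label{eq:h3}
h\ge\frac{\tau_{k+1}}4-2\delta\tau_{k-1}\ge\frac{\tau_{k+1}}8\ge\frac{\tau_k}{8r}.
\end{equation}
If $h\le\tau_k/2$ held throughout $I_k$, then \eqref{eq:h2}, \eqref{eq:h3} and the choice of $\delta$ would give $h'\ge h/(320\gamma\tau_k)$ on $I_k$.
That interval has length at least $(q-20)\tau_k/20$.
By \eqref{eq:q}, the value of $h$ at its right endpoint would exceed $2r\,h(\tau_k)\ge\tau_k/2$, which is absurd.
So $h>\tau_k/2$ somewhere in $I_k$, and \eqref{eq:h1} gives
\[
h(\tau_{k-1})\ge\tau_k/2-2\delta\tau_{k-1}\ge\tau_k/4 .
\]
The claim follows.

Hence \eqref{eq:h3} holds for all $2\le k\le N-1$.
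Together with the bound on $[0,\tau_{N-1}]$, it shows that $h(s)\ge s/(8r^2)$ on $[0,T]$.
This says that $U\le Ms^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For fixed $N$, let $\mathcal K$ be the set of continuous $u\colon[0,T]\to\R^N$ with
$0\le u_j(s)\le\min(\tau_j^{-\gamma},Ms^{-\gamma})$.
It is nonempty, closed, bounded and convex.
Given $\tilde u\in\mathcal K$, let $\psi$ be the solution in Lemma~\ref{lem:psi} with $\tilde u$ in the role of $u$.
Then let $u$ be the solution in Lemma~\ref{lem:u} for this $\psi$.
The map $\tilde u\mapsto u$ is continuous, by continuous dependence for ordinary differential equations.
By the two lemmas and \eqref{eq:cons}, its image is an equi-Lipschitz subset of $\mathcal K$.
Schauder's theorem provides a fixed point, that is, a solution $(u^N,\psi^N)$ of \eqref{eq:smallomega}--\eqref{eq:bc}.

We now let $N\to\infty$.
All entries of $u^N$ and $\psi^N$ are bounded by $Ms^{-\gamma}$.
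Since $\sum_im_i<\infty$, the equations bound their derivatives on each interval $[s_0,T]$ with $s_0>0$, uniformly in $N$ and in the indices.
Along a diagonal subsequence, every entry converges locally uniformly on $(0,T]$.
By dominated convergence, the limit $(u,\psi)$ solves the integrated form of \eqref{eq:u} and \eqref{eq:psi} with indices in $\mathbb N$.
It obeys the same bounds, and
\begin{equation}\label{eq:limit}
\psi(T)=0,\qquad\sum_j\xi_j(s)^2=1,\qquad0\le\xi_j(s)\le\frac{10s}{\tau_j}
\end{equation}
for $0<s\le T$.
The middle identity survives in the limit because $\xi_j^N(s)\le M\tau_j^\gamma s^{-\gamma}$.

Define $Y(t)$ for $0\le t<T$ by \eqref{eq:ansatz}, and put
\[
v=\sum_jv_je_j,\qquad w(t)=\sum_jv_ju_j(T-t)e_j,\qquad w=w(0).
\]
Since $\sum_jv_j^2<\infty$, the curve $Y-I$ is locally Lipschitz in the Frobenius norm.
It solves the integrated form of $\dot Y=-Y\Omega$ entry by entry, and hence in the Hilbert--Schmidt operators.
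Its initial value is $I-vw^\top$, which is invertible because
\[
\langle v,w\rangle=\sum_j\frac{\xi_j(T)}{\tau_j}\ge\frac1T\sum_j\xi_j(T)^2=\frac1T>1 .
\]
Thus $B=Y^{-1}$ is the flow starting at $A=(I-vw^\top)^{-1}$, and $T_{\max}\ge T$.
Further, $0\le w_j\le MT^{-\gamma}v_j$, and the choice of $\gamma$ gives
\begin{equation}\label{eq:reg}
\sum_j\lambda_j^{-\alpha}v_j=\sum_j\tau_j^{(\gamma-1)/2-\alpha(\gamma+1)}<\infty .
\end{equation}
So $v,w\in\Ran\Sigma_1^\alpha$.

Equation \eqref{eq:u} says that $\dot w(t)=-\Omega^\top w(t)$, and therefore $B(t)^\top w(t)=A^\top w$.
For the nonzero vector $z=\Sigma_0A^\top w$ we get
\[
B(t)z=B(t)\Sigma_0B(t)^\top w(t)=\Sigma_1w(t).
\]
By \eqref{eq:limit},
\[
|B(t)z|^2=\sum_j\lambda_j\,\xi_j(T-t)^2\le100\,|v|^2(T-t)^2 .
\]
Hence $B(t)z\to0$ and $T_{\max}=T$, which proves (1).

Under $\mu_0$, the variable $\zeta=\langle w,Ax\rangle$ has variance $\langle w,\Sigma_1w\rangle=1$, and its covariance with $B(t)x$ is $B(t)z$.
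The pair $(B_*x,\zeta)$ is jointly Gaussian, being an $L^2$ limit of such pairs.
Its components are uncorrelated by (1), so they are independent.
Moreover $\zeta$ is a nonzero multiple of $\langle w,x\rangle$, because $A^\top w=w/(1-\langle v,w\rangle)$.
If $B_*$ were injective on a Borel set of full measure, then $\zeta$ would be a measurable function of $B_*x$, and independence would force it to be constant.
This proves (2).

Finally, $Y(t)-2e_0e_0^\top$ also solves $\dot Y=-Y\Omega$, with the same $\Omega$, and (1) and (2) are unaffected by this change.
Its initial value has determinant $\langle v,w\rangle-1>0$ on the span of $v,w,e_0$, and is the identity on the orthogonal complement.
It therefore lies in the identity component, and so does its inverse.
\end{proof}

\begin{remark}\label{rem:gaps}
Property (2) requires some restriction on the gaps in the spectrum.
Suppose that $\lambda_{k+1}\le e^{-1/\lambda_k}$ for all $k$, and that $A\in\GL_2(H)$ has $T_{\max}<\infty$.
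Since $\sum_j\lambda_j|Y_j|^2=\Tr\Sigma_0$, we have $a_k\le L_k\coloneqq(\Tr\Sigma_0/\lambda_k)^{1/2}$.
Lemma~\ref{lem:flux} then gives
\[
\Big\|x-\sum_{j\le k}\langle B(t)x,e_j\rangle Y_j(t)\Big\|_{L^2(\mu_0;H)}
=\sqrt{\lambda_{k+1}}\,b_k(t)\le\sqrt{\lambda_{k+1}}\,(b_k(0)+L_k)e^{tL_k}.
\]
The right side tends to zero as $k\to\infty$, uniformly in $t<T_{\max}$.
Letting first $t\uparrow T_{\max}$ and then $k\to\infty$, we see that $x$ is almost surely a function of $B_*x$.
\end{remark}

\section{Two examples}\label{sec:examples}

\subsection{A tower of exponentials}
The matrix in Theorem~\ref{th:tower}(2) can be written down.
Let $V(0)$ be the upper triangular $n\times n$ matrix whose entries on and above the diagonal equal $1$, except that $V_{nn}(0)=(-1)^n$.
Define $A$ by
\[
(A^{-1})_{ij}=-1-V_{ij}(0).
\]
Subtracting half of the first row from the other rows shows that $\det A^{-1}=2$.

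\begin{proof}[Proof of Theorem~\ref{th:tower}(2)]
Take $\lambda_j=\eta^j$ and let $\eta\downarrow0$.
Then $\theta_{ij}\to1$ for $i<j$, and $\theta_{ij}\to0$ for $i>j$.
In the limiting version of \eqref{eq:Y}, the matrix $W=-\Omega$ is strictly upper triangular.
Its solution is $Y_{ij}=-u_j-V_{ij}$, where $V$ is upper triangular, $u_j(0)=1$, and
\[
\dot u_j=\sum_{i<j}u_iW_{ij},\qquad
\dot V_{kj}=\sum_{i<j}V_{ki}W_{ij},\qquad
W_{ij}=u_j-u_i+V_{ij}\quad(i<j).
\]
The unknowns in column $j$ satisfy an inhomogeneous linear system whose coefficients come from the earlier columns.
So the limiting solution is global.
By continuous dependence on the parameters $\theta_{ij}$, it suffices to prove the lower bound for this solution.

Note that $u_1=1$ and that the diagonal of $V$ is constant.
Let $j<n$, and assume that $u_i\ge1$ and $V_{ki}\ge0$ for all $i\le j$, all $k$ and all $t\ge0$.
Put $g=u_{j+1}-u_j$ and $d_k=V_{k,j+1}-V_{kj}$ for $k\le j$.
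These functions vanish at $t=0$, and since $V_{jj}=1$ they satisfy
\[
\dot g=u_j+\sum_{i\le j}u_i(g+d_i),\qquad
\dot d_k=V_{kj}+\sum_{i\le j}V_{ki}(g+d_i).
\]
The coefficients and the source terms are nonnegative, so $g\ge0$ and $d_k\ge0$.
This extends the assumption to column $j+1$.
It also gives $\dot g\ge u_j(1+g)$, and thus
\[
u_{j+1}(t)\ge1+g(t)\ge\exp\int_0^tu_j(t')\,dt' .
\]
Hence $u_2(t)\ge e^t$.
Keeping only the integral over $[t-1,t]$, we find by induction that $u_j(t)\ge\exp_{j-1}(t-j)$ for $2\le j\le n$ and $t\ge j$.
Finally, $\|Y\|_F\ge|Y_{1n}|\ge u_n$.
\end{proof}

The example also applies to the equation of Angenent, Haker and Tannenbaum,
\[
\partial_ty+(\mathbb Py\cdot\nabla)y=0,
\]
where $\mathbb P$ is the Leray projection.
On the ellipsoid $\langle x,\Sigma_1^{-1}x\rangle<1$, the field $\Omega x$ is divergence free and tangent to the boundary, while $Sx$ is a gradient.
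So $y=Y(t)x$ is a solution.
Any bound on $\nabla y$ that is uniform over convex subdomains of the unit ball of $\R^n$ must therefore grow at least like an $(n-1)$-fold exponential, even for one fixed linear initial map.

\subsection{Wiener measure}
Let $\mu_1$ be the law of Brownian motion in $H=L^2(0,1)$.
Then $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$ and $e_j(\sigma)=\sqrt2\sin(\sigma/\sqrt{\lambda_j})$, and $\mathcal H$ consists of the $H^1$ functions that vanish at $0$.
Consider invertible initial data of the form
\[
A^{-1}x=x-v\int_0^1w(\sigma)x(\sigma)\,d\sigma,\qquad v(0)=0 .
\]
If $v$ is Lipschitz, then the flow is global for every $w$, by Theorem~\ref{th:global}.
On the other hand, $\|e_j\|_{C^{2\alpha}}\le C\lambda_j^{-\alpha}$, so \eqref{eq:reg} shows that the functions $v$ and $w$ of Theorem~\ref{th:main} belong to $C^{2\alpha}[0,1]$.
For every H\"older exponent below one there are thus data of that regularity for which the flow reaches a non-injective map in finite time.

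\section{Conclusion and outlook}
In finite dimension, the compactness of the fiber keeps the vertical gradient flow away from singular matrices.
We have found that, uniformly in the covariance, this protection weakens by one exponential with each added dimension.
On a Hilbert space the flow can leave the invertible maps, and it then enters the larger class of non-injective transport maps, the same kind of enlargement that Brenier's theorem needs for its measure-preserving factor.

The singular solutions are exceptional.
For fixed $\Sigma_1$, the operators $A$ for which $A-I$ has finitely many nonzero entries are dense in $\GL_2(H)$, and they give global solutions.
Each set $\{T_{\max}>k\}$ is open, so the data with $T_{\max}<\infty$ form a meagre set.
A convergence theorem in infinite dimension must exclude this set.
It must also exclude the symmetric operators that are not positive, since these are equilibria by \eqref{eq:omega}.
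The latter exception is needed already in the convergence statement of \cite[Theorem~2]{JM23}, as $A=-I$ in even dimension shows; we have not used that statement.

We leave two questions open.
The first is whether the solution of Theorem~\ref{th:main} has a unique continuation past $T_{\max}$ among non-invertible transport maps.
The second is which spectra admit loss of injectivity, in the range between Theorem~\ref{th:main} and Remark~\ref{rem:gaps}.

\end{document}
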